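# Group Testing using sparse-graph codes of optimal left degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless non-adaptive group testing of $N$ items, $K=\lceil N^\theta\rceil$ of them defective, by schemes that pool the items into bins and perform $h$ tests at each bin. We ask how many bins an item has to join. Assume that $0<\theta<1$ is fixed, $h\to\infty$ and $\sqrt h\log\log N=o(\log N)$. With $cK\ln K$ tests, for any constant $c$ above the information-theoretic threshold, the least average left degree that permits exact recovery with high probability is $\Theta(\log K/\sqrt h)$. The lower bound holds for every graph, signature matrix and decoder. We determine the leading constant for $\theta\ge\ln2/(1+\ln2)\approx0.41$, and for every $\theta$ when $c$ is large. For $\theta\ge1/2$ it is attained by left-and-right-regular graphs with one universal signature matrix. For small $\theta$ and nearly the minimum number of tests, such graphs are worse than irregular ones by an unbounded factor. We also reach the optimal order of the left degree with $O(K\log N)$ tests and $O(K\log N)$ expected decoding time.

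## I. Introduction

In Group Testing (GT) we must locate $K$ defective items among $N$ by testing subsets. A test is positive exactly when it contains a defective item. The problem goes back to Dorfman [1], and [2] surveys its theory and applications. We consider non-adaptive schemes, which fix all tests in advance. *Total* recovery asks for the whole defective set with high probability (w.h.p.), that is, with probability tending to one. *Approximate* recovery allows $\epsilon K$ errors, and $\epsilon$ is called the error floor.

For $K=\lceil N^\theta\rceil$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [3] proved that the threshold for total recovery is $c_{\inf}K\ln K$ tests, where
$$c_{\inf}=\max\Big\{\frac1{\ln^22},\ \frac{1-\theta}{\theta\ln2}\Big\}.$$
Binary splitting [4]–[6] achieves $O(K\log N)$ tests and decoding time. These designs place the $\Theta(\log N)$ tests of an item independently of one another.

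The SAFFRON scheme of Lee, Pedarsani and Ramchandran [7] is organized differently, as is its left-and-right-regular version by Vem, Janakiraman and Narayanan [8]. Each item joins $\ell$ bins, and each bin performs $h=\Theta(\log N)$ tests specified by a signature matrix. If a bin is a plate, a transmission slot or a memory word, then $\ell$ counts the plates, slots or words that one item touches. For total recovery, [8] uses $\ell=\Theta(\log K)$ and $\Theta(K\log K\log\frac NK)$ tests. The basic Gacha scheme of Guruswami and Wang [9] takes both $\ell$ and $h$ of order $\sqrt{\log N}$ and guarantees an error floor of $2^{-\Omega(\sqrt{\log N})}$.

Constraints on the number of *tests* per item, and regularity at the level of tests, are studied in [10], [11]. The closest work on the number of *bins* concerns blocked Bloom filters. Putze, Sanders and Singler [12] analyze the false positives caused by overloaded blocks for particular random patterns, and Damaschke and Schliep [13] ask which patterns are best. We know of no earlier determination of the best left degree over all signature matrices and decoders.

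### Our Contributions

We work under the assumptions in the abstract, with $cK\ln K$ tests and average left degree $\gamma\ln K/\sqrt h$.

- We give an explicit function $\Psi$ such that, when $c\Psi(\gamma/c)<1$, every scheme has error floor at least $K^{-c\Psi(\gamma/c)-o(1)}$. Under an explicit rate condition, a decoder with running time $O(N\log^2N)$ attains this floor (Theorem 15).
- For every $c>c_{\inf}$, the optimal left degree for total recovery is $\Theta(\log K/\sqrt h)$. We find its constant when $\theta\ge\ln2/(1+\ln2)$ or $c$ is large (Theorem 16). In the remaining cases we determine only the order.
- Left-and-right-regular graphs attain this constant for $\theta\ge1/2$. At $c=c_{\inf}+1$ they lose an unbounded factor as $\theta\to0$ (Theorem 17).
- For bins of the size used in [8], total recovery is possible with left degree $O(\sqrt{\log N})$, $O(K\log N)$ tests and $O(K\log N)$ expected time (Theorem 18). This keeps the orders of [4], [5] and adds the optimal order of left degree.

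## II. Problem Statement

Fix $0<\theta<1$, and put $K=\lceil N^\theta\rceil$ and $\sigma=(1-\theta)/\theta$. The defective set $S$ is a uniformly random $K$-subset of $[N]$.

A *scheme* consists of a bipartite graph between the items and $M$ bins, $h$ tests at each bin, and a decoder. Each test is an arbitrary, possibly empty, set of items adjacent to its bin. There are $m=Mh$ tests, and $\ell$ denotes the average left degree. The scheme may be random, independently of $S$. An output $\hat S$ has $|\hat S\triangle S|$ errors. We call the graph *regular* if its left degrees are equal and its right degrees differ by at most one.

Throughout, $s=\sqrt h$ and
$$h\to\infty,\qquad s\ln\ln N=o(\ln N).\tag{1}$$

**Definition 1.** A *$(c,\gamma)$-scheme* has $m\le(c+o(1))K\ln K$ and $\ell\le(\gamma+o(1))\ln K/s$.

Let $H$ denote entropy in nats, with $H(z)$ the binary entropy function. Put $\phi(x)=x\ln x-x+1$ and $\omega(z)=-\ln(1-e^{-z})$. We use the elementary bounds $z\omega(z)\le\ln^22$ and $H(z)\ge4z(1-z)\ln2$. Define
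$$\Psi(u)=\inf_{x\ge1}\Big[u^2\phi(x)+\frac{\ln^22}{x}\Big],\qquad F(u,\nu)=\inf_{x\ge1}\big[u^2\phi(x)+\nu\,\omega(x\nu)\big].$$

**Lemma 2.** Write $u=e^{-y}\ln2/\sqrt y$ with $y>0$, and let $\nu_u=e^{-y}\ln2$. Then
$$\Psi(u)=F(u,\nu_u)=\ln^22\cdot\frac{e^{-y}(2y-1+e^{-y})}{y}.$$
The function $\Psi$ is concave and increases strictly from $0$ to $\ln^22$. Moreover,
$$\Psi(u)\le\min\{\nu_u\omega(\nu_u),\ 2\nu_u\ln2,\ H(e^{-\nu_u})\ln2\}.\tag{2}$$

*Proof.* For $\nu=\nu_u$, both brackets are convex in $x$, are stationary at $x=e^y$, and have the stated value there. Next,
$$\Psi'(u)=2u\phi(e^y)=2\ln2\cdot(y-1+e^{-y})/\sqrt y.$$
This is positive and increasing in $y$, whereas $u$ decreases in $y$.

The first bound in (2) follows by taking $x=1$ in $F$. For the others put $z=e^{-y}$. Since $(1-z)/y\ge z$, we have $\Psi(u)\le z(2-z)\ln^22$, which gives the second bound. Finally,
$$H(2^{-z})/\ln2\ge1-(2^{1-z}-1)^2\ge z(2-z).\qquad\blacksquare$$

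Besides Chernoff, bounded-difference and Pinsker inequalities, we use three standard facts [19], [20].

- *Harris:* increasing events in independent variables are positively correlated.
- *Efron–Stein:* if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.
- *Hoeffding:* a sum sampled without replacement has moment generating function at most that of the sum sampled with replacement.

## III. Review: Regular-SAFFRON

In [8] every bin holds $r=N\ell/M$ items. The signature of an item is built from the binary expansion of its position in the bin and the complement of that expansion. A bin is decoded if it holds one defective item, or two of which one is known. Each bin is therefore useless to an item with constant probability, and the error floor decays only exponentially in $\ell$.

The following heuristic suggests what is possible. With $m=\Theta(K\log K)$, a bin holds $\lambda=\Theta(\ell h/\log K)$ defective items on average. A signature that tolerates this load should fail with probability $e^{-\Theta(\lambda)}$. Total recovery then requires $\ell\lambda\gtrsim\log K$, that is, $\ell\gtrsim\log K/\sqrt h$.

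## IV. Proposed Scheme

We replace binary expansions by expansions in a base of order $\sqrt h$. The spatial coupling below, and decoding by weighted scores followed by a clean-up, are adapted from [3].

Fix $c,u,\nu>0$ and integers $1\le W\le L$. Put
$$\lambda=us,\quad q=\lceil\lambda/\nu\rceil,\quad d=\lfloor h/q\rfloor,\quad \ell=W\Big\lceil\frac{cu\ln K}{sW}\Big\rceil,\quad B=\Big\lceil\frac{KW}{L\lambda}\Big\rceil.$$

**Definition 3 (Signature matrix).** The matrix $\mathbf U$ has $d$ *sections* of $q$ rows. Column $z$ has a single one in each section, at the positions given by the last $d$ base-$q$ digits of $z$.

For example, when $q=3$ and $d=2$, column $5$ is $(0,1,0\mid0,0,1)^T$. Taking $q=2$ gives the singleton signature of [8], up to the order of the rows.

**Definition 4 (Ensemble).** Split the items evenly into compartments $V_1,\dots,V_L$. At each position $i\in[L+W-1]$ place $\ell/W$ *layers* of $B$ bins. In each layer at position $i$, every compartment $V_a$ with $i-W<a\le i$ is numbered $0,\dots,|V_a|-1$ by an independent uniform permutation. The item numbered $z$ joins bin $z\bmod B$ of that layer, with column $\lfloor z/B\rfloor$ of $\mathbf U$.

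Every item has degree $\ell$. For $W=L=1$ the graph is regular and every bin uses the same signature matrix. By (1),
$$m\sim\Big(1+\frac{W-1}L\Big)cK\ln K,\quad \ell d\sim c\nu\ln K,\quad \ell\to\infty,\quad 2^\ell q^d=N^{o(1)}.$$

We condition on $S$, which w.h.p. has $(1+o(1))K/L$ members in each compartment. Consider the bin of a given defective item in one layer. The number of other defective items it receives from any $w$ compartments is a sum of independent hypergeometric variables. Its mean is at most $(w/W+o(1))\lambda$, and Chernoff bounds apply.

Each compartment has $N^{1-\theta-o(1)}$ columns in the bin. Hence, given that the bin holds a particular set of $O(\lambda)$ defective items, their digits are within total variation $N^{-\Omega(1)}$ of independent uniform digits. By (1) this error is negligible against $e^{-O(s)}$, so below we treat these digits as independent and uniform.

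### Decoding

Fix small constants $\eta,\delta>0$.

*First stage.* Process $V_1,\dots,V_L$ in order. On reaching $V_a$, call a test *open* if it contains no item accepted from an earlier compartment. Consider a section of a bin at position $a+w-1$, where $w\in[W]$. If it has $o$ open tests and $o^+$ of them are positive, give each open positive test the weight
$$\min\{\ln(o/o^+),\ \omega(w\nu/W)\}.$$
An item of $V_a$ has score $-\infty$ if it lies in a negative test. Otherwise its score is the total weight of its open tests. Accept it if its score is at least $(\sigma+2\eta)\ln K$.

*Second stage.* Starting from the accepted set $\hat S$, repeat the following update $\lceil\log_2N\rceil+1$ times. The new $\hat S$ consists of the items $v$ for which at least $\delta\ell$ bins have a positive test containing $v$ and no member of $\hat S\setminus\{v\}$.

The running time is $O(N\log^2N)$.

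Call a bin *private* for $v\in S$ if one of its tests contains $v$ and no other defective item.

**Lemma 5 (Private bins).** The expected number of defective items with fewer than $2\delta\ell$ private bins is at most $K^{1-(1-2\delta)cF(u,\nu)+o(1)}$.

*Proof.* A bin holding $J$ other defective items fails to be private with probability $(1-(1-1/q)^J)^d$. Choose $x_0>1$ with $u^2\phi(x_0)\ge F(u,\nu)$. Each of the $O(s)$ values $J=x\lambda$ with $1\le x\le x_0$ contributes at most
$$\exp\{-\lambda\phi(x)-d\,\omega(x\nu)+o(s)\}\le\exp\{-(s/u)F(u,\nu)+o(s)\}$$
to the failure probability. The range $J<\lambda$ obeys the same bound by monotonicity, and the range $J>x_0\lambda$ by Chernoff's bound.

The layers are independent and $\ell s/u\sim c\ln K$. A union bound over the at most $2^\ell$ sets of failing layers completes the proof. ∎

For a set $A$ of items, let $\partial A$ consist of the items $v$ with at least $\delta\ell$ bins that contain a member of $A\setminus\{v\}$.

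**Lemma 6 (Expansion).** For fixed $\zeta>0$, w.h.p. $|\partial A|\le|A|/2$ for all $A$ with $|A|\le K^{1-\zeta}$.

*Proof.* Expose the edges of a set of $n\le2K^{1-\zeta}$ items one at a time. Each edge repeats an earlier bin with conditional probability at most $2n/B\le K^{-\zeta/2}$. The probability that some such set has at least $\delta\ell n/6$ repeats is at most
$$\sum_{n\ge1}\big(N2^\ell K^{-\zeta\delta\ell/12}\big)^n=o(1).$$

If $|\partial A|>|A|/2$, choose $A'\subseteq\partial A$ with $|A|/2<|A'|\le|A|$. At least $\delta\ell|A'|$ edges of $A\cup A'$ share their bin with another edge. This gives at least $\delta\ell|A'|/2\ge\delta\ell|A\cup A'|/6$ repeats, which we have excluded. ∎

The *ideal score* of an item is its score when all earlier compartments are classified correctly. Put
$$I_W(\nu)=\frac\nu W\sum_{w=1}^We^{-\nu(1-w/W)}\omega(w\nu/W).$$
Then $I_1(\nu)=\nu\omega(\nu)$, and as $W\to\infty$,
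$$I_W(\nu)\to\int_0^\nu e^{z-\nu}\omega(z)\,dz=H(e^{-\nu}).\tag{3}$$

**Lemma 7 (Scores).** Suppose $cI_W(\nu)>\sigma+4\eta$. Then w.h.p., with at most $K^{1-\Omega(1)}$ exceptions, defective items have ideal score at least $(\sigma+3\eta)\ln K$ and other items have ideal score at most $(\sigma+\eta)\ln K$.

*Proof.* First let $v\notin S$, and condition on the numbers assigned to all defective items. In each layer, independently, the bin and digits of $v$ have a law bounded by $1+N^{-\Omega(1)}$ times the uniform law. For a uniform digit, the exponential of one section's contribution has mean at most
$$\frac{q-o}q+\frac{o^+}q\cdot\frac o{o^+}=1,$$
where the second term is absent if $o^+=0$. Thus $\mathbb Ee^{\text{score}}\le2$. By Markov's inequality, the expected number of exceptions is at most $2NK^{-\sigma-\eta}\le2K^{1-\eta}$.

Now let $v\in S\cap V_a$, fix a small $\xi>0$, and consider its bin in a layer at position $a+w-1$. Let $J_1$ count the defective items from earlier compartments, and $J_2$ the rest. Chernoff and bounded-difference bounds show that the following hold except with probability $e^{-\Omega(s)}$:

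- $J_1\le(1-w/W+\xi)\lambda$ and $J_2\le(w/W+\xi)\lambda$;
- every section has $(e^{-J_1/q}\pm\xi)q$ open tests and $(e^{-(J_1+J_2)/q}\pm\xi)q$ negative tests;
- at least $(e^{-J_1/q}-\xi)d$ tests of $v$ are open.

The bin then contributes at least $d\,[e^{-\nu(1-w/W)}\omega(w\nu/W)-O(\xi)]$. More than $\xi\ell$ layers fail with probability at most $2^\ell e^{-\Omega(s\ell)}=K^{-\Omega(1)}$. Otherwise the score is at least $(cI_W(\nu)-O(\xi))\ln K$. Take $\xi$ small and apply Markov's inequality to the number of exceptions. ∎

**Theorem 8.** Assume (1) and $cI_W(\nu)>\sigma$. Let $0<\alpha\le1$ with $\alpha<cF(u,\nu)$. For suitable $\eta,\delta$, the decoder makes fewer than $K^{1-\alpha}$ errors w.h.p.

*Proof.* Choose $\eta$ as in Lemma 7. Choose $\delta$ so that $(1-2\delta)cF(u,\nu)>\alpha$ and $\delta\ell d\,\omega(\nu/W)<\eta\ln K$ for large $N$. Let $E_1$ be the exceptional set of Lemma 7, and $E_2$ the set counted in Lemma 5. W.h.p. $2|E_2|<K^{1-\alpha}$.

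Let $A$ be the current set of errors. In the first stage, a bin containing no member of $A$ makes its ideal contribution. Any other bin changes a finite score by at most $d\,\omega(\nu/W)$. New errors therefore lie in $E_1\cup\partial A$. By Lemma 6 and induction, this stage ends with $|A|\le2^L|E_1|\le K^{1-\Omega(1)}$.

In the second stage, an accepted non-defective item has $\delta\ell$ bins containing a member of $S\setminus\hat S$. A rejected defective item outside $E_2$ has $\delta\ell$ private bins containing a member of $\hat S\setminus S$. So the next error set lies in $E_2\cup\partial A$ and has size at most $|E_2|+|A|/2$. The sizes stay within the range of Lemma 6, and finally $|A|\le2|E_2|$. ∎

**Remark 9.** We may add a second family of layers with parameters $(c',u',\nu)$ and the same $W,L$. The rate condition then becomes $(c+c')I_W(\nu)>\sigma$. Indeed, the proofs of Lemmas 6 and 7 work layer by layer, with $\ell$ now the total degree, and the scores add. Lemma 5 is applied to the first family, with $\delta$ multiplied by a constant.

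## V. Lower Bound

An item is *masked* if each of its tests contains another defective item. The lower bounds in [3], [16] find masked items using Harris' inequality, which does not take the bins into account. We need to condition on a bin being overloaded, and this destroys the independence that Harris' inequality requires. We first develop a substitute.

### Bin Analysis

Let $X$ be a random subset of $[h]$, let $X_1,X_2,\dots$ be independent copies, and put $\mu_t=\Pr(t\in X)$. Define
$$\mathcal C_j(X)=\mathbb E\big[-\ln\Pr(X\subseteq X_1\cup\dots\cup X_j\mid X)\big].$$
The unconditional covering probability is studied in [14], [15]. Here we need the conditional version, with its exact constant, for $j=\Theta(s)$.

**Lemma 10.**

(a) Given $X$, draw $(Y_1,\dots,Y_n)$ from any law. Let its *cost* $\kappa$ be its mean Kullback–Leibler divergence from the law of $(X_1,\dots,X_n)$. Then the residue $R=X\setminus\bigcup_iY_i$ satisfies $\mathcal C_{n+j}(X)\le\kappa+\mathcal C_j(R)$.

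(b) $\displaystyle\mathcal C_j(X)\le\frac1j\sum_tH\big((1-\mu_t)^j\big)\le\frac hjH\big(\min\{\tfrac12,\,j\mathbb E|X|/h\}\big)$.

(c) Obtain $X^\circ$ by replacing $X$ with $\emptyset$ when it lies in a given family of probability $\rho$. Then $\mathcal C_j(X)\le\mathcal C_j(X^\circ)+\rho\,(j\ln(1/\rho)+h/j)$.

*Proof.* For (a), apply $\ln\mathbb E_Pf\ge\mathbb E_Q\ln f-\mathrm{KL}(Q\|P)$ to the first $n$ copies. The other $j$ copies can be coupled to contain independent copies of $R$.

For (b), put $Y=X_1\cup\dots\cup X_j$. Data processing gives $\mathcal C_j(X)\le I(X_1;Y)$. Independence gives $jI(X_1;Y)\le H(Y)$. Now use subadditivity and concavity of entropy.

For (c), when $X$ lies in the family, require all $j$ copies to lie in it, and apply (b) to the conditional law. ∎

The next lemma says that overlaps with exponential tails have generating functions at least as large as Poisson ones. Its proof conditions on a few sampled points, an idea we take from [17], [18].

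**Lemma 11.** Fix $D\ge1$ and $\beta,G>0$. Suppose that always
$$|X|\le Ds,\qquad\mu_t\le D/s,\qquad\mathbb E\big[e^{\beta|X\cap X_1|}\mid X\big]\le e^D.$$
Then there is $\Delta(X)\ge0$, with $\mathbb E\Delta\to0$ as $h\to\infty$, such that for all $g:X\to[0,G]$,
$$\ln\mathbb E\Big[\prod_{t\in X\cap X_1}(1+g_t)\Bigm|X\Big]\ge\sum_{t\in X}g_t\mu_t-\Delta(X).$$

*Proof.* For $\mathbf t\in[h]^a$ write $g^{\mathbf t}=\prod_ig_{t_i}$ and $\mu(\mathbf t)=\Pr(t_1,\dots,t_a\in X)$. Let $\sum^{\ne}$ range over tuples in $X^a$ with distinct entries, and put
$$\Delta_a(X)=\sup_{g:X\to[0,1]}\Big[\Big(\sum_{t\in X}g_t\mu_t\Big)^a-\sum\nolimits^{\ne}g^{\mathbf t}\mu(\mathbf t)\Big]\in[0,D^{2a}].$$

It suffices to prove $\mathbb E\Delta_a\to0$ for each fixed $a$. Indeed, $\Delta=\sum_{a\ge1}G^a\Delta_a/a!$ then has mean tending to zero by dominated convergence. Let $P\ge1$ be the conditional expectation in the statement. Expanding the product gives $\exp(\sum g_t\mu_t)\le P+\Delta\le Pe^\Delta$.

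Fix $a$ and $\zeta>0$. Below, $C$ and the implied constants depend only on $a,D,\beta$.

*Step 1: sampling points.* Given $X$, draw $\tau_1,\tau_2,\dots$ independently from the law that gives mass $1/(Ds)$ to each point of $X$ and spreads the rest uniformly on $\{h+1,\dots,2h\}$. Two independent copies of $(\tau_1,\dots,\tau_k)$ coincide with probability at most
$$h^{-k}\,\mathbb E(|X\cap X_1|+1)^k\le(Ck/h)^k.$$
Hence $H(\tau_1,\dots,\tau_k)\ge k\ln(h/(Ck))$. The numbers $\kappa_k=\ln(2h)-H(\tau_k\mid\tau_{<k})$ are nonnegative, and nondecreasing by exchangeability. Summing the first $2k$ of them gives $\kappa_k\le2\ln(4Ck)$.

*Step 2: approximate independence.* Let $T\ge1$. Choose $n$ with $4a\ln(4Cna)/n\le(\zeta/T)^2$. Some $k\in\{0,a,\dots,(n-1)a\}$ satisfies $\kappa_{k+a}-\kappa_{k+1}\le\kappa_{na}/n$.

Given $\tau_{\le k}$, the divergence of the law of the next $a$ points from the product of its marginals has mean $\sum_{i=1}^a(\kappa_{k+i}-\kappa_{k+1})\le a\kappa_{na}/n$. Put $Z_t=\Pr(t\in X\mid\tau_{\le k})$. Pinsker's inequality gives
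$$\sum_{\mathbf t\in[h]^a}|\mu(\mathbf t)-\mathbb EZ^{\mathbf t}|\le(Ds)^a\zeta/T.\tag{4}$$

Let $\rho$ be the conditional law of $\tau_{k+1}$, so that $Z_t=Ds\,\rho(t)$. The variable $\ln(2h\rho(\tau_{k+1}))$ has mean $\kappa_{k+1}\le2\ln(4Cna)$, and its negative part has mean at most $1$. Apply Markov's inequality to its positive part. We obtain $T'>T$, depending only on $T,\zeta,a,D,\beta$, such that $\tilde Z_t=Z_t\mathbf 1\{(sZ_t)^a\le T'\}$ satisfies
$$\sum_t(\mu_t-\mathbb E\tilde Z_t)\le\zeta s.\tag{5}$$

*Step 3: choosing $T$.* We have $\sum_{\mathbf t}\mu(\mathbf t)^2=\mathbb E|X\cap X_1|^a=O(1)$. Iterate $T\mapsto T'$ starting from $1$. Among the first $O(\zeta^{-2})$ intervals $(T,T']$ there is one with
$$\sum_{\mathbf t:\ T<s^a\mu(\mathbf t)\le T'}\mu(\mathbf t)^2\le\zeta^2.\tag{6}$$
Fix this $T$. Then $T'$ is bounded independently of $h$.

Put $Q(\mathbf t)=\mathbb E\tilde Z^{\mathbf t}\le T's^{-a}$. With $Z'$ an independent copy of $Z$, Jensen's inequality gives
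$$\sum_{\mathbf t}Q(\mathbf t)^2\le\mathbb E\langle Z,Z'\rangle^a\le\mathbb E|X\cap X_1|^a=O(1).$$
It follows that
$$\mathbb E\sum_{\mathbf t\in X^a}(Q(\mathbf t)-\mu(\mathbf t))_+=\sum_{\mathbf t}\mu(\mathbf t)(Q(\mathbf t)-\mu(\mathbf t))_+=O(\zeta).\tag{7}$$
Here we use (4) where $s^a\mu(\mathbf t)\le T$, and Cauchy–Schwarz with (6) where $T<s^a\mu(\mathbf t)\le T'$. All other terms vanish.

*Step 4: conclusion.* For every $g:X\to[0,1]$, Jensen's inequality gives
$$\Big(\sum_{t\in X}g_t\mathbb E\tilde Z_t\Big)^a\le\sum_{\mathbf t\in X^a}g^{\mathbf t}Q(\mathbf t)\le\sum\nolimits^{\ne}g^{\mathbf t}\mu(\mathbf t)+\sum_{\mathbf t\in X^a}(Q(\mathbf t)-\mu(\mathbf t))_++O(T'/s).$$
The last term accounts for tuples with a repeated entry. Replacing $\mathbb E\tilde Z_t$ by $\mu_t$ on the left adds at most $aD^{2a-2}\sum_{t\in X}(\mu_t-\mathbb E\tilde Z_t)$. This has mean $O(\zeta)$, by (5) and $\mu_t\le D/s$. With (7) we get $\mathbb E\Delta_a\le O(\zeta)+o(1)$, and $\zeta$ was arbitrary. ∎

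**Lemma 12 (Covering).** If $h\to\infty$ and $j/s\to\xi\in(0,\infty)$, then $\mathcal C_j(X)\le(h/j)\ln^22+o(s)$, whatever the law of $X$.

*Proof.* Fix $0<\varepsilon<\min\{1,\xi/4\}$, and put $n=\lceil\varepsilon s\rceil$ and $j'=j-3n$. We spend the $j$ copies in stages using Lemma 10(a), each time renaming the residue $X$.

*Small marginals.* Use $n$ unmodified copies, at no cost. The residue has marginals $\mu_t(1-\mu_t)^n\le1/n$, and hence mean size at most $s/\varepsilon$.

*Small overlaps.* Put $\beta=\varepsilon^2$ and $\Lambda(A)=\ln\mathbb Ee^{\beta|A\cap X_1|}$. Starting from $R_0=X$, draw $Y_i$ with density $e^{\beta|R_{i-1}\cap Y_i|-\Lambda(R_{i-1})}$ relative to the law of $X_1$, and set $R_i=R_{i-1}\setminus Y_i$. After $n$ steps the cost satisfies
$$0\le\kappa\le\beta\,\mathbb E|X|-n\,\mathbb E\Lambda(R_n).$$
Thus $\kappa\le\varepsilon s$ and $\mathbb E\Lambda(R_n)\le1$.

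Replace $R_n$ by $\emptyset$ if $|R_n|>Ds$ or $\Lambda(R_n)>D$. This event has probability at most $(1+1/\varepsilon)/D$. For a large constant $D\ge1/\varepsilon$, Lemma 10(c) charges at most $\varepsilon s$ for the replacement. The new $X$ satisfies the hypotheses of Lemma 11.

*Main stage.* Fix $0<\delta<1$ and put
$$\pi_{t,i}=1-(1-\delta)(1-\mu_t)^i,\qquad\Pi_i(A)=\prod_{t\in A}\pi_{t,i}.$$
For $A\subseteq X$, apply Lemma 11 with $G=1/\delta$ and $g_t=(1/\pi_{t,i}-1)\mathbf 1\{t\in A\}$. Since $\pi_{t,i}(1+g_t\mu_t)=\pi_{t,i+1}$ on $A$,
$$\mathbb E\,\Pi_i(A\setminus X_1)\ge\Pi_i(A)\,e^{\sum g_t\mu_t-\Delta(X)}\ge\Pi_{i+1}(A)\,e^{-\Delta(X)}.$$
Write $R=X\setminus(X_1\cup\dots\cup X_{j'})$. Induction gives $\mathbb E[\delta^{|R|}\mid X]\ge\Pi_{j'}(X)e^{-j'\Delta(X)}$.

Now draw these $j'$ copies with density proportional to $\delta^{|R|}$. The cost and the new residue satisfy
$$\kappa+\ln(1/\delta)\,\mathbb E|R|\le\sum_t\mu_t\,\omega(j'\mu_t)+j'\mathbb E\Delta\le\frac h{j'}\ln^22+o(s).$$

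*Last stage.* In particular $\mathbb E|R|=O(s)/\ln(1/\delta)$. For small enough $\delta$, Lemma 10(b) gives $\mathcal C_n(R)\le\varepsilon s$.

The total is at most $(h/j')\ln^22+3\varepsilon s+o(s)$. Let $\varepsilon\to0$. ∎

### Graph Analysis

We may assume the scheme is deterministic, by fixing its randomness in the most favorable way. Put $p=(1-1/\ln N)K/N$. Give each item an independent Poisson$(p)$ number of marks, and call it *marked* if it receives any.

Following [3], we *clean* the scheme. Empty each test with more than $p^{-1}\ln^2N$ items. Then delete each item that lies in more than $\ln^5N$ tests. In a $(c,\gamma)$-scheme only $O(N/\ln^2N)$ items are deleted.

In the cleaned scheme, let $\lambda_b$ and $\nu_t$ be $p$ times the number of items in bin $b$ and test $t$, respectively. For an item $v$ of $b$, put
$$\psi_{vb}=-\ln\Pr(\text{each test of $v$ in $b$ contains a marked item}),\qquad\Phi_b=p\sum_{v\in b}\psi_{vb}.$$

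Let $U$ be a nonempty set of items of $b$, let $\lambda=p|U|$, and let $X$ be the set of tests in $b$ of a uniform member of $U$. Given that $U$ receives exactly $j\ge1$ marks, they fall independently and uniformly. Since $j!\le ej(j/e)^j$, we obtain
$$\frac1{|U|}\sum_{v\in U}\psi_{vb}\le\lambda\phi(j/\lambda)+1+\ln j+\mathcal C_j(X).\tag{8}$$

**Lemma 13.** Uniformly over bins, $\Phi_b\le h\,(\Psi(\lambda_b/s)+o(1))$.

*Proof.* It suffices to consider a sequence of nonempty bins with $\lambda_b/s\to u\in[0,\infty]$. Let $U$ be the whole bin.

- If $0<u<\infty$, use (8) and Lemma 12 with $j=\lceil x\lambda_b\rceil$, where $x$ attains $\Psi(u)$.
- If $u=0$, use (8) and Lemma 10(b) with $j=\lceil s\rceil$, which gives $\Phi_b=o(h)$.
- If $u=\infty$, Harris' inequality gives $\Phi_b\le\sum_t\nu_t\omega(\nu_t)\le h\ln^22$. ∎

**Lemma 14.** Suppose a cleaned $(c,\gamma)$-scheme has $\sum_b\Phi_b\le(\alpha_0+o(1))K\ln K$, and let $\alpha_0<\alpha\le1$. Then every decoder for the original scheme makes at least $K^{1-\alpha}$ errors w.h.p.

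*Proof.* Here an item is called masked if each of its cleaned tests contains another *marked* item. Let $Z$ count the masked items that were not deleted. Fix $\alpha_0<\alpha_1<\alpha$.

*Mean.* A bin has fewer than $\lceil1/(p\ln^2N)\rceil$ items with $\psi_{vb}>\ln(1/(2p))$. Otherwise, take that many as $U$. Then (8) and Lemma 10(b), with $j=\lceil s\rceil$, bound their average by $O(s\ln\ln N)=o(\ln N)$, a contradiction. So only $o(N)$ items have such a bin.

For any other item $v$, its tests in $b$ all contain marked items other than $v$ with probability at least $e^{-\psi_{vb}}-p\ge e^{-\psi_{vb}}/2$. By Harris' inequality,
$$-\ln\Pr(v\text{ is masked})\le\sum_{b\ni v}(\psi_{vb}+\ln2).$$
Since $\ell=o(\ln K)$, the right sides sum to at most $(\alpha_0+o(1))N\ln K$. Hence $\Omega(N)$ items are each masked with probability at least $K^{-\alpha_1}$, and $\mathbb EZ=\Omega(NK^{-\alpha_1})$.

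*Concentration.* Unmarking one item lowers $Z$ by at most $p^{-1}\ln^7N$. These decreases sum to at most $Z\ln^5N$, because a masked item depends critically on at most one marked item per test. Efron–Stein gives
$$\operatorname{Var}Z\le p^{-1}\ln^{12}N\cdot\mathbb EZ=o\big((\mathbb EZ)^2\big).$$
The expected number of masked items that are themselves marked is at most $p\,\mathbb EZ$. So w.h.p. the set $\mathcal Z$ of unmarked masked items has size $\Omega(NK^{-\alpha_1})$.

*Errors.* W.h.p. every emptied test originally contained a marked item, and the marked set $S_1$ has at most $K-K/(2\ln N)$ members. Generate $S$ by adding uniformly chosen items to $S_1$. Then $z=|S\cap\mathcal Z|$ is hypergeometric, and w.h.p. $2K^{1-\alpha}\le z=o(|\mathcal Z|)$.

Given $S_1$ and $S\setminus\mathcal Z$, all test outcomes are determined, while $S\cap\mathcal Z$ is a uniform $z$-subset of $\mathcal Z$. An output containing at least $2z$ members of $\mathcal Z$ has at least $z$ errors. Any other output finds at most $2z^2/|\mathcal Z|=o(z)$ members of $S\cap\mathcal Z$ in expectation, so w.h.p. it misses at least $z/2$. ∎

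**Theorem 15 (Optimal error floor).** Assume (1). Fix $c,\gamma>0$ and $0<\alpha\le1$, and put $u=\gamma/c$.

(i) If $\alpha>c\Psi(u)$, every $(c,\gamma)$-scheme makes at least $K^{1-\alpha}$ errors w.h.p.

(ii) If $\alpha<c\Psi(u)$ and $cH(e^{-\nu_u})>\sigma$, some $(c,\gamma)$-scheme makes fewer than $K^{1-\alpha}$ errors w.h.p., with decoding time $O(N\log^2N)$. If also $c\nu_u\omega(\nu_u)>\sigma$, it can be chosen regular with a universal signature matrix.

*Proof.* We have $\sum_b\lambda_b\le K\ell$. Lemma 13 and the concavity of $\Psi$ give
$$\sum_b\Phi_b\le m\Psi(K\ell s/m)+o(m)\le(c\Psi(u)+o(1))K\ln K,$$
because $m\Psi(K\ell s/m)$ is nondecreasing in $m$ and $\ell$. Lemma 14 yields (i).

For (ii), apply Theorem 8 with $\nu=\nu_u$ and a slightly smaller $c$, using Lemma 2. Choose $W$ large by (3), and then $L$ much larger. Under the last condition, take $W=L=1$. ∎

## VI. Total Recovery

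Let $\gamma^*$ be the infimum of those $\gamma$ for which some $(c,\gamma)$-scheme recovers $S$ w.h.p. For $c>1/\ln^22$, define $\gamma_0(c)$ by $c\Psi(\gamma_0/c)=1$. By Lemma 2, this curve is
$$c=\frac{ye^y}{(2y-1+e^{-y})\ln^22},\qquad\gamma_0=\frac{\sqrt y}{(2y-1+e^{-y})\ln2},\qquad y>0.$$

| $y$ | 0.1 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $c=m/(K\ln K)$ | 2.19 | 2.83 | 4.14 | 9.81 | 24.84 |
| $\gamma_0=\ell\sqrt h/\ln K$ | 4.35 | 1.68 | 1.05 | 0.65 | 0.49 |

*Table I. Number of tests against left degree on the curve $\gamma_0$.*

**Theorem 16.** Assume (1) and $c>c_{\inf}$. Then $\gamma_0(c)\le\gamma^*\le C(c,\theta)<\infty$. There is a constant $c_0(\theta)$ such that
$$\gamma^*=\gamma_0(c)\quad\text{if}\quad\theta\ge\frac{\ln2}{1+\ln2}\quad\text{or}\quad c\ge c_0(\theta).$$
If $\theta\ge1/2$ or $c\ge c_0(\theta)$, regular graphs with a universal signature matrix achieve every $\gamma>\gamma_0(c)$.

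*Proof.* The lower bound is Theorem 15(i) with $\alpha=1$.

For finiteness take $\nu=\ln2$. Then $cH(e^{-\nu})>\sigma$, and $cF(u,\ln2)\to c\ln^22>1$ as $u\to\infty$. So Theorem 8 applies with a slightly smaller $c$ and large $u,W,L$.

Now let $\gamma$ be slightly larger than $\gamma_0(c)$, so that $c\Psi(u)>1$ for $u=\gamma/c$. By (2),
$$cH(e^{-\nu_u})>\frac1{\ln2},\qquad c\nu_u\omega(\nu_u)>\max\Big\{1,\frac{\omega(\nu_u)}{2\ln2}\Big\}.$$
The first right side is at least $\sigma$ when $\theta\ge\ln2/(1+\ln2)$. The second is at least $\sigma$ when $\theta\ge1/2$. It is also at least $\sigma$ when $c$ is large, since $u$ and $\nu_u$ then tend to zero. Apply Theorem 15(ii). ∎

Regularity is optimal above because $\Psi$ is concave. For small $\theta$ and $c$ near $c_{\inf}$, most tests must be nearly balanced, and bins of two sizes do much better.

**Theorem 17.** Assume (1) and let $c=c_{\inf}+1$. There are absolute constants $C,\theta_1>0$ such that, for $\theta<\theta_1$, some $(c,C)$-scheme recovers $S$ w.h.p., but no regular $(c,\theta^{-1/3})$-scheme does.

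*Proof.* For small $\theta$ we have $c_{\inf}=\sigma/\ln2$. Apply Remark 9 with $\nu=\ln2$ and large $W,L$. Give the first family the parameters $c_1=2/F(1,\ln2)$ and $u=1$. Give the second $c'=c_{\inf}+\frac12-c_1$ and $u'=1/c$. This achieves total recovery with $\gamma\le c_1+1$.

Conversely, suppose a regular scheme succeeds with $\gamma=\theta^{-1/3}$, and clean it. The states of the deleted items and the original outcomes of the emptied tests have total entropy $o(K\ln K)$. By Fano's inequality, the entropies of the cleaned outcomes therefore sum to at least $(c_{\inf}\ln2-o(1))K\ln K$.

A test with $\nu_t\le0.1$ has entropy below $\frac12\ln2$. Hence there are at most $(2+o(1))K\ln K$ such tests, and $m\ge(c_{\inf}-o(1))K\ln K$. Regularity now gives $\lambda_b\le(\gamma/c_{\inf}+o(1))s$ for every bin.

Put $x=20\ln c$. Use (8) for each nonempty bin with $j=\lceil x\lambda_b\rceil$, together with the first bound of Lemma 10(b). Tests with $\nu_t>0.1$ have $(1-\mu_t)^j\le c^{-2}$, so
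$$\frac{\sum_b\Phi_b}{K\ln K}\le\frac{\gamma^2\phi(x)}{c_{\inf}}+\frac{2+cH(c^{-2})}x+o(1).$$
Since $c=\Theta(1/\theta)$, the right side is below $1/2$ for small $\theta$. This contradicts Lemma 14. ∎

## VII. Total Recovery: Sub-linear Time Variant

We now arrange the binary splitting method of [4], [5] so that $\Theta(\sqrt h)$ consecutive levels of its tree share a bin. A look-up in the stored design takes unit time.

**Theorem 18.** Under (1), there is a scheme with $m=O(K\log N)$ and $\ell=O(\log N/\sqrt h)$ that recovers $S$ w.h.p. in expected time $O(K\log N)$. Its graph is regular when $N$ is a power of two.

*Proof.* Put $n=\lceil\log_2N\rceil$, $k=\lceil\log_2K\rceil$, $d=\lfloor\sqrt{h/180}\rfloor$ and $\ell=\lceil2n/d\rceil$. Let $B$ be the power of two with $d/2<2^k/B\le d$.

*Testing.* Give the items distinct random $n$-bit names. Pad all $n$-bit strings with zeros to length $k+\ell d$. Their prefixes of length at least $k$ are the nodes of a forest with $2^k$ roots.

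The *heads* of layer $i\in[\ell]$ are the nodes of length $k+(i-1)d$. Partition them uniformly at random into $B$ equal bins. Each bin has $d$ sections of $180d$ tests. A node $j\in[d]$ levels below a head is assigned an independent uniform test in section $j$ of that head's bin. All items below the node join this test.

*Decoding.* Search from the roots, entering a child only if its test is positive, and output the leaves reached. Every defective item is found.

*Loads.* Let $n_P$ be the number of defective items below node $P$. Over the roots, the $n_P$ are negatively associated [21], with $\mathbb Ee^{n_P}\le e^{e-1}<5.6$ and $\mathbb Ee^{2n_P}=O(1)$. By Chebyshev's inequality, w.h.p.
$$\sum_P(e^{n_P}-1)\le5\cdot2^k.$$
Condition on names with this property. By superadditivity of $e^x-1$, the same bound holds at every length.

Let $J$ count the defective items in a head's bin that come from other heads. Hoeffding's comparison gives $\mathbb Ee^J\le e^{5d}$, so $\Pr(J>8d)\le e^{-3d}$.

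*Search size.* Call a node *special* if it is a root, has a defective item below it, or lies within $d$ levels below a head with $n_P>d$. Ancestors of special nodes are special. The number of special nodes is at most
$$2^k+K\ell d+\frac{5\ell\,2^{k+d+1}}{e^d-1}=O(K\log N).$$

Consider $j\le d$ non-special nodes along a path within one layer. Unless $J>8d$, each section of their bin has at most $9d$ positive tests. So all $j$ nodes pass with probability at most $20^{-j}+e^{-3d}\le10^{-j}$. The layers are independent, so the bound $10^{-j}$ holds for paths of any length $j$.

Each special node thus leads to at most $\sum_j2^j10^{-j}=O(1)$ further visits in expectation. A non-defective leaf has at least $n$ non-special nodes on its path, so some such leaf is output with probability at most $2^n10^{-n}=o(1)$.

It remains to bound the time spent when the condition on the names fails. Chebyshev's inequality bounds the probability of this event by $O(1/K)$. Stop the search after $K^2\log N$ steps. This event then adds $O(K\log N)$ to the expected time, and by Markov's inequality stopping adds $O(1/K)$ to the error probability. ∎

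## VIII. Conclusion

For noiseless tests, $K=\lceil N^\theta\rceil$ and bin sizes satisfying (1), total recovery with $cK\ln K$ tests, $c>c_{\inf}$, requires left degree of order $\log K/\sqrt h$, and this order suffices. The left-and-right-regular graphs advocated in [8] attain the best constant for $\theta\ge1/2$ once the signature is written in a base of order $\sqrt h$. They can be far from optimal when $\theta$ is small.

We have not determined the constant for $\theta<\ln2/(1+\ln2)$ and $c_{\inf}<c<c_0(\theta)$. Our sub-linear decoder attains the optimal order but not the optimal constant. All results are asymptotic, and noisy tests are not treated.

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[2] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: an information theory perspective," arXiv:1902.06002.

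[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, 2021.

[4] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," *RANDOM*, 2020.

[5] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," *FOCS*, 2020.

[6] H.-P. Wang, R. Gabrys and V. Guruswami, "Quickly-decodable group testing with fewer tests," arXiv:2405.16370.

[7] K. Lee, R. Pedarsani and K. Ramchandran, "SAFFRON: a fast, efficient, and robust framework for group testing based on sparse-graph codes," arXiv:1508.04485.

[8] A. Vem, N. T. Janakiraman and K. R. Narayanan, "Group testing using left-and-right-regular sparse-graph codes," arXiv:1701.07477.

[9] V. Guruswami and H.-P. Wang, "Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding," arXiv:2311.08283.

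[10] V. Gandikota, E. Grigorescu, S. Jaggi and S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429.

[11] N. Tan, W. Tan and J. Scarlett, "Performance bounds for group testing with doubly-regular designs," arXiv:2201.03745.

[12] F. Putze, P. Sanders and J. Singler, "Cache-, hash- and space-efficient Bloom filters," *ACM J. Exp. Algorithmics*, 2009.

[13] P. Damaschke and A. Schliep, "An optimization problem related to Bloom filters with bit patterns," *SOFSEM*, 2018.

[14] N. Alon, S. Gilboa and S. Gueron, "A probabilistic variant of Sperner's theorem and of maximal $r$-cover free families," arXiv:1803.07591.

[15] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510.

[16] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, 2019.

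[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[21] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.
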